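\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\NPS}{\mathsf{NP}\text{-}\mathsf{SRPT}}
\newcommand{\GS}{\mathsf{G}\text{-}\mathsf{SRPT}}
\newcommand{\CR}{\mathcal{CR}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{On the Limits of Online Multitask Scheduling:\\ How Far Can SRPT Be Improved?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study total response time when jobs arrive online at $N\ge2$ identical machines. Each job is a sequence of tasks, job workloads lie in $[1,\alpha]$, and non-preemptive tasks have length at most $\beta\le\alpha$. Li showed that $\NPS$, a non-preemptive variant of Shortest Remaining Processing Time (SRPT), has competitive ratio at most $\ln\alpha+\beta+O(1)$. We ask how far this can be improved. Let $c_N=1/(N\ln\frac{N}{N-1})$. For $\alpha\ge3$, we prove that every online algorithm, even a randomized one, has ratio at least
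\[
c_N\ln\frac{\alpha}{\beta+\ln\alpha}+\frac{N-1}{2N}\,\beta-10 .
\]
We also give a deterministic algorithm that knows the range $[1,\alpha]$ and has ratio at most $c_N\ln(\alpha/\ln\alpha)+3\beta+10$. For bounded $\beta$, and in particular for the classical preemptive problem, the optimal ratio is therefore $c_N(\ln\alpha-\ln\ln\alpha)$ up to an additive constant independent of $N$. It was previously known up to a constant factor. Finally, we compute the exact ratio of preemptive SRPT for every $N\ge2$ and $\alpha\ge N/(N-1)$, and the exact supremum over $N$ of the ratio of $\NPS$ for every $\alpha>1$ and $\beta$.
\end{abstract}

\section{Introduction}

The response time of a job, also called its flow time, is the time from its release to its completion. Minimizing total response time is one of the basic problems of scheduling. With preemption, SRPT solves it on one machine \cite{schrage}. On $N\ge2$ machines, Leonardi and Raz \cite{LR} proved that SRPT is $O(\log\alpha)$-competitive, where $\alpha$ is the ratio of the largest to the smallest job workload. They also proved that every online algorithm has ratio $\Omega(\log\alpha)$.

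Many jobs can be interrupted only at certain points. In the \emph{Multiprocessor Multitask Scheduling} (MPMS) model studied by Li \cite{Li}, a job consists of tasks, some of which must run to completion once started. Let $\beta$ be the ratio of the longest such task to the smallest job. Li analyzed $\NPS$, which follows SRPT whenever the tasks in progress allow it, and stated the competitive ratio $\ln\alpha+\beta+1$.

This guarantee has explicit coefficients, whereas the accompanying lower bounds give only its order. They do not tell us whether the analysis is tight, or whether another algorithm could do several times better. This leads to the following question.

\begin{center}
\textit{How much of $\ln\alpha+\beta$ is due to the analysis, how much to the algorithm, and how much to the problem?}
\end{center}

\subsection{Contributions}

Throughout, $N\ge2$, workloads lie in $[1,\alpha]$, and the tasks of a job run one after another, as in \cite{Li}. The coefficient
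\[
c_N=\frac{1}{N\ln\frac{N}{N-1}}
\]
increases from $c_2=0.721\ldots$ to $1$.

\begin{itemize}
\item In Section~\ref{sec:exact} we give a tight analysis of $\NPS$ (Theorem~\ref{thm:exact}). For $\beta=0$ and $\alpha\ge N/(N-1)$, its ratio equals $2-1/N+c_N\ln\alpha$ when $\alpha$ is a power of $N/(N-1)$, and is linear in between. For $\beta>0$ and $\alpha>1$, the supremum of its ratio over $N$ is exactly
\[
2+\int_1^\alpha\frac{\mathrm{d}y}{1+\beta\lfloor (y-1)/\beta\rfloor}.
\]
It follows that the additive constant in the bound of \cite{Li} must be $2$ rather than $1$, and that for large $\beta$ the bound is loose by about $\ln\beta$.

\item In Section~\ref{sec:lower} we prove our main result (Theorem~\ref{thm:lower}). For $\alpha\ge3$, every randomized online algorithm has ratio at least $c_N\ln\frac{\alpha}{\beta+\ln\alpha}+\frac{N-1}{2N}\beta-10$. Thus no guarantee that holds for all $N$ can have a coefficient of $\ln\alpha$ below $1$ or a coefficient of $\beta$ below $1/2$, and the two costs add up.

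\item In Section~\ref{sec:alg} we show that the dependence on $\alpha$ in this lower bound is sharp, including the term $-c_N\ln\ln\alpha$. For $\alpha\ge3$, a deterministic algorithm that knows the range $[1,\alpha]$ has ratio at most $c_N\ln(\alpha/\ln\alpha)+3\beta+10$ (Theorem~\ref{thm:alg}). So for bounded $\beta$, the ratio of $\NPS$ can be improved by $c_N\ln\ln\alpha\pm O(1)$ and by no more.
\end{itemize}
We do not determine the optimal coefficient of $\beta$.

\subsection{Analytical challenges and our approach}

The usual analysis groups jobs into geometric size classes, which loses a constant factor. The integral identity used in \cite{Li} avoids the classes, but it gives the coefficient $1$ for every $N$. We obtain $c_N$ by also using the fact that job counts are integers. The same counting lemma serves both $\NPS$ and the new algorithm.

For the lower bound, we make the algorithm accumulate long jobs that an offline schedule has already finished. To reach $c_N$, their sizes must be spaced as densely as possible, and then a little extra service would let the algorithm finish them. We give each job a margin that is large enough to prevent this, yet small enough that all margins together cost only an additive constant.

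Next we must catch the algorithm inside long tasks at a moment when the offline schedule is empty. We cannot leave any spare capacity, since the algorithm would spend it on the long jobs. We use two nearly equal task lengths. With foresight, their small difference is enough to make all machines finish together. An online algorithm learns the finishing time too late to do the same.

\subsection{Related Work}

\paragraph{SRPT on several machines}
The bounds of \cite{LR} match up to a constant factor; see \cite{Leonardi} for a simpler proof of the upper bound, and \cite{FM} for faster machines. Grosof, Scully and Harchol-Balter \cite[Lemma 5.2]{GSH} bounded the excess work of SRPT in jobs of remaining size at most $y$ by $Ny$. Li \cite{Li} extended this to non-preemptive tasks and combined it with the WINE identity \cite{WINE}, a step credited there to Scully. Our upper bounds start from this argument. To our knowledge, the leading constant was not known either for SRPT or for the best online algorithm.

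\paragraph{Non-preemptive scheduling}
For non-preemptive jobs on one machine, Bunde \cite{Bunde04} showed that the optimal deterministic ratio is $(\alpha+1)/2$. From \cite{LR,Bunde02}, Li derives lower bounds of order $\ln\alpha+\beta$ for constant $N$, and of order $\ln\alpha+\beta^{1-\varepsilon}$ for work-conserving algorithms. Theorem~\ref{thm:lower} needs neither restriction. Geng et al.\ \cite{Geng} measure the ratio by the number $n$ of jobs, and obtain the tight randomized bound $\Theta(\sqrt{n/N})$ when $n$ is known.

\paragraph{Techniques we build on}
The phases in Section~\ref{sec:phases} refine those of \cite{LR}, which also pair long jobs with a stream of unit jobs. Turning a backlog into response time by a final stream is standard \cite{MPT,LR}. Reserving machines for the longest jobs to avoid later idleness is familiar from preemptive makespan scheduling \cite{HL}. Our rule of never displacing such a job is in the spirit of lazy preemption in real-time systems \cite{Block}.

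\subsection{Paper organization}
Section~\ref{sec:model} gives the model and common tools. Section~\ref{sec:exact} analyzes $\NPS$, Section~\ref{sec:lower} proves the general lower bound, and Section~\ref{sec:alg} presents the new algorithm. Section~\ref{sec:con} concludes.

\section{Model and preliminaries}\label{sec:model}

\paragraph{Model}
There are $N\ge2$ identical machines. Job $j$ has release time $r_j$ and workload $p_j\in[1,\alpha]$. It is a finite sequence of tasks, processed in order on at most one machine at a time. A preemptive task may be interrupted and moved freely. A non-preemptive task has length at most $\beta$, where $0\le\beta\le\alpha$, and occupies one machine from start to finish. Everything about a job is revealed at its release. The case $\beta=0$ is the classical preemptive problem.

Write $F^\pi$ for the total response time of a schedule $\pi$. A superscript $*$ refers to an optimal offline schedule. A job is \emph{alive} from release to completion, and \emph{waits} if it is alive but not being processed. Its remaining workload is $x_j=b_j+u_j$. The \emph{committed} part $b_j$ is what is left of a non-preemptive task in progress, or zero if there is none, and $u_j$ is the \emph{uncommitted} part.

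\begin{definition}[$\NPS$ \cite{Li}]
Non-preemptive tasks in progress continue. The other machines serve those of the other alive jobs that have the smallest remaining workloads. Ties are broken arbitrarily.
\end{definition}

\begin{definition}[Competitive ratio]
For given $N,\alpha,\beta$, the ratio $\CR_\A$ of an online algorithm $\A$ is the supremum of $\E[F^\A]/F^*$ over all finite instances. The instance does not depend on the random choices of $\A$. The algorithm may know $N,\alpha,\beta$.
\end{definition}

\paragraph{Counting jobs by their work}
With sums over the jobs alive under $\pi$ at time $t$, define
\begin{equation}\label{eq:wine}
\W^\pi_{\le y}(t)=\sum_j x_j\one(x_j\le y),\qquad
\Phi^\pi_P(t)=\sum_j\min\Big\{\frac{x_j}{P},1\Big\}=\int_P^\infty\frac{\W^\pi_{\le y}(t)}{y^2}\dd y .
\end{equation}
The last equality holds job by job, and is a truncated form of the WINE identity \cite{WINE}. We write $\Phi=\Phi_1$.

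\begin{fact}\label{fact:flow}
On an instance with $n$ jobs, $F^\pi\ge\int\Phi^\pi(t)\dd t+n/2$. Equality holds for $\NPS$.
\end{fact}
\begin{proof}
Job $j$ contributes the integral of $(1-x_j)^+$ over its lifetime to $F^\pi-\int\Phi^\pi$. This is at least $1/2$, with equality if $j$ never waits while $x_j<1$. Under $\NPS$ no such job waits. Indeed, by induction all jobs with $x_j<1$ are running just before a decision, and they are smaller than all other jobs, so they keep running.
\end{proof}

\begin{fact}[McNaughton \cite{McN}]\label{fact:mcn}
Preemptive jobs of sizes $q_1,\dots,q_n$ that are all available can be completed in time $\max\{\max_iq_i,\sum_iq_i/N\}$.
\end{fact}

In the next lemma and its applications, the state at time $T$ is taken before the releases and decisions of that instant.

\begin{lemma}\label{lem:stream}
Let $\CR_\A\le R$. Consider an instance whose jobs are all released before $T$. Suppose that some feasible schedule has $h$ alive jobs and no committed workload at time $T$. Then, under $\A$,
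\[
N+\E[\Phi(T)]\le R(N+h)\qquad\text{and}\qquad \E\Big[\Phi(T)+\sum_jb_j(T)\Big]\le R(N+h).
\]
\end{lemma}
\begin{proof}
Let $\Psi=\sum_j(b_j+\min\{u_j,1\})$. Then $\Psi\ge\Phi$, and $\Psi\ge\Phi+\sum_jb_j-N$ because at most $N$ jobs have $b_j>0$. It suffices to show $N+\E[\Psi(T)]\le R(N+h)$.

Add $N$ unit jobs at each of the times $T,T+1,\dots,T+M-1$. Running them at once and postponing the $h$ old jobs gives $F^*\le(N+h)M+O(1)$. Here $O(1)$ depends only on the original instance.

Under $\A$, the quantity $\Psi$ rises by $N$ with each batch, never jumps down, and falls at rate at most $N$. Hence $\int_T^{T+M}\Psi\ge M(\Psi(T)+N/2)$. Only original jobs that are inside a non-preemptive task contribute to $\Psi-\Phi$, so $\int(\Psi-\Phi)=O(1)$. By Fact~\ref{fact:flow}, $F^\A\ge M(\Psi(T)+N)-O(1)$. Take expectations and let $M\to\infty$.
\end{proof}

\paragraph{Two discrete logarithms}
Put $\sigma=1-1/N$. For $x\ge1$ define
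\[
G_N(x)=\min_{k\in\{0,1,2,\dots\}}\Big\{\frac kN+x\sigma^k\Big\},\qquad
H_\beta(x)=\int_1^x\frac{\mathrm{d}y}{1+\beta\lfloor(y-1)/\beta\rfloor},\qquad H_0(x)=\ln x .
\]
The minimum is attained at the first $k$ with $x\sigma^k\le1$. So $G_N$ is the piecewise linear interpolation of $1+c_N\ln x$ at the powers of $1/\sigma$. The function $H_\beta$ is a left Riemann sum of $\int_1^x\mathrm{d}y/y$ with mesh $\beta$. Consequently
\begin{equation}\label{eq:GH}
\sigma+c_N\ln x\le G_N(x)\le1+c_N\ln x,\qquad \ln x\le H_\beta(x)\le\ln x+\beta .
\end{equation}

\begin{fact}\label{fact:H}
For $\beta>0$, $H_\beta(x)$ is the maximum of $\sum_i(a_{i+1}-a_i)/a_i$ over all partitions $1=a_0<\dots<a_L=x$ with gaps at most $\beta$.
\end{fact}
\begin{proof}
Two consecutive gaps $d$ and $D-d$ starting at $a$ contribute $\varphi(d)=d/a+(D-d)/(a+d)$. The admissible values of $d$ form an interval $[d_0,d_1]$ with $d_0+d_1=D$ and $d_1=\min\{D,\beta\}$. The function $\varphi$ is convex, and
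\[
\varphi(d_1)-\varphi(d_0)=\frac{d_0d_1}{a}\Big(\frac1{a+d_0}-\frac1{a+d_1}\Big)\ge0 .
\]
So $d=d_1$ is best. Applying this from left to right makes every gap but the last equal to $\beta$.
\end{proof}

\section{Exact Competitive Ratio Analysis of $\NPS$}\label{sec:exact}

\subsection{A general upper bound on relevant work}

Call releases and ends of tasks \emph{events}, and consider a deterministic algorithm $\A$ that changes its assignment only at events. We say that $\A$ \emph{favors level $y$} if the following holds whenever a job with $x_j\le y$ waits: every machine either continues a non-preemptive task started earlier, or serves a job with remaining workload at most $y$. Clearly $\NPS$ favors every level.

Fix a time $t$ that is not an event, and put
\[
\Delta(y)=\W^\A_{\le y}(t)-\W^*_{\le y}(t),\qquad
t_y=\sup\{s\le t:\text{no job with $x_j\le y$ waits at time $s$}\}.
\]
Note that $t_y$ is non-increasing in $y$. If machine $i$ serves job $j$ just before $t_y$, let $f_i(y)=b_j+u_j\one(u_j\le y)$, evaluated at $t_y$ before the decisions of that instant. If the machine is idle just before $t_y$, let $f_i(y)=0$. The next lemma is a per-machine form of the bounds in \cite{GSH,Li}.

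\begin{lemma}\label{lem:work}
If $\A$ favors level $y$, then $\Delta(y)\le\sum_{i=1}^Nf_i(y)\le N(y+\beta)$.
\end{lemma}
\begin{proof}
Let $Z=\sum_j(b_j+u_j\one(u_j\le y))$, so that $Z\ge\W^\A_{\le y}$. At $t_y$, before releases and decisions, waiting jobs contribute nothing, and $Z=\sum_if_i(y)$.

Throughout $[t_y,t)$ some job with $x_j\le y$ waits. So $Z$ falls at rate $N$, and its only jumps are by $p_j$ at releases of jobs with $p_j\le y$. The nonnegative quantity $\W^*_{\le y}$ has the same jumps, possibly further upward jumps, and falls at rate at most $N$. Hence $Z-\W^*_{\le y}$ does not increase from $t_y$ to $t$.
\end{proof}

We now convert a bound on work into a bound on the number of jobs. For a multiset $X$, write $\W_{\le y}(X)$ and $\Phi_P(X)$ for the sums in \eqref{eq:wine}.

\begin{lemma}\label{lem:count}
Let $X,Y$ be finite multisets in $(0,\alpha]$, let $1\le P\le\alpha$, and let $c\ge0$. If $\W_{\le y}(X)-\W_{\le y}(Y)\le N(y+c)$ for all $y\in[P,\alpha]$, then
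\[
\Phi_P(X)-\Phi_P(Y)\le N\big(c/P+G_N(\alpha/P)\big).
\]
\end{lemma}
\begin{proof}
By scaling we may take $P=1$. For $y\in[1,\alpha]$ let
\[
D(y)=\sum_{x\in X,\,x\le y}\min\{x,1\}-\sum_{x\in Y,\,x\le y}\min\{x,1\}-Nc .
\]
This is a right-continuous step function whose values differ by integers. Checking each element separately shows that the hypothesis reads
\begin{equation}\label{eq:D}
D(y)+\int_1^y\big(D(y)-D(z)\big)\dd z\le Ny .
\end{equation}
Let $v=D(\alpha)$. For integers $k\ge0$ define
\[
\rho_k=\min\{y\ge1:D(y)\ge v-k\},\qquad S_k=v-k+\int_1^{\rho_k}\big(v-k-D(z)\big)\dd z .
\]
By integrality, the integrand is at least $1$ on $[1,\rho_k)$. This gives $S_k\ge v-k$, and \eqref{eq:D} at $y=\rho_k$ gives $S_k\le N\rho_k$. Moreover,
\[
S_k-S_{k+1}=\rho_{k+1}+\int_{\rho_{k+1}}^{\rho_k}\big(v-k-D(z)\big)\dd z\ge\rho_k\ge S_k/N .
\]
Thus $v-k\le S_k\le\sigma^kS_0\le N\alpha\sigma^k$ for every $k$, which means $v\le NG_N(\alpha)$.
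\end{proof}

\subsection{Performance analysis of $\NPS$}

Under $\NPS$, a machine that starts a task of a long job certifies that no shorter job is waiting. For this reason the bound $N(y+\beta)$ cannot be attained at all levels at once.

\begin{lemma}\label{lem:riemann}
For $\NPS$ and $1\le P\le\alpha$,
\[
\int_1^P\frac{\Delta(y)}{y^2}\dd y\le N\,H_\beta(\min\{\alpha,P+\beta\}).
\]
\end{lemma}
\begin{proof}
For $\beta=0$ this follows from Lemma~\ref{lem:work}. Let $\beta>0$ and fix a machine $i$. Consider a non-preemptive task that it runs during $[s,e)$ with $s<t$. Let $x$ and $u$ be the remaining workloads of that job at $s$ and at $e$, and let $I=\{y\ge1:s<t_y\le e\}$. The sets $I$ of different tasks are disjoint. If $y$ lies in none of them, then $f_i(y)\le y$. If $y\in I$ and $y\ge x$, then $f_i(y)\le x\le y$.

No job smaller than $x$ waits just after $s$, so $t_y>s$ for all $y<x$. As $t_y$ is non-increasing, $I\cap[1,x)$ is either empty or an interval with endpoints $a<x$. On this interval $f_i(y)\le x-u+u\one(u\le y)$. Integrating, in each of the cases $a\ge u$ and $a<u$, gives
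\[
\int_a^x\frac{f_i(y)}{y^2}\dd y\le\frac da,\qquad\text{where } d=\min\{x-a,\,x-u\}\le\beta .
\]
The intervals $(a,a+d)$ with $a<P$ are disjoint and lie in $[1,\min\{\alpha,P+\beta\}]$. Complete them to a partition of that range with gaps at most $\beta$. The integral $\int_1^Pf_i(y)y^{-2}\dd y$ is at most the sum of the terms $d/a$, plus the integral of $1/y$ over the added gaps. This is at most the left Riemann sum of the partition. Apply Fact~\ref{fact:H}, sum over $i$, and use Lemma~\ref{lem:work}.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $N\ge2$, $\alpha>1$ and $0\le\beta\le\alpha$.
\begin{enumerate}
\item[(i)] If $\beta=0$ and $\alpha\ge N/(N-1)$, then $\CR_{\NPS}=1-\frac1N+G_N(\alpha)$.
\item[(ii)] $\displaystyle\sup_{N}\CR_{\NPS}=\lim_{N\to\infty}\CR_{\NPS}=2+H_\beta(\alpha)$.
\item[(iii)] If $\alpha\ge2(1+\beta)$, then $\displaystyle 1\le\CR_{\NPS}-\Big(\beta+c_N\ln\frac{\alpha}{1+\beta}\Big)\le4$.
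\end{enumerate}
\end{theorem}

\begin{proof}[Proof of the upper bounds]
Let $\A=\NPS$. Suppose that $\Phi^\A(t)-\Phi^*(t)\le NK$ at all non-event times, for some $K\ge1$. When a machine is idle, $\Phi^\A(t)$ is at most the number of busy machines. So in all cases $\Phi^\A(t)-\Phi^*(t)$ is at most $K$ times the number of busy machines. By Fact~\ref{fact:flow},
\[
F^\A\le F^*+K\sum_jp_j\le(1+K)F^* .
\]
It remains to find $K$. We use the bound
\begin{equation}\label{eq:total}
\Delta(y)\le(N-1)\alpha\qquad(y\ge\alpha).
\end{equation}
To see it, note that for these $y$, $\Delta(y)$ is the difference in total remaining work. It is at most $(N-1)\alpha$ when $\A$ has an idle machine, and it does not grow otherwise.

(i) Let $Y$ be the remaining workloads of the optimum. Let $X$ be those of $\A$, together with one extra element $\alpha$. By Lemma~\ref{lem:work} and \eqref{eq:total}, Lemma~\ref{lem:count} applies with $P=1$ and $c=0$. This gives $K=G_N(\alpha)-1/N$, which is at least $1$ because $\alpha\ge1/\sigma$.

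(ii) By \eqref{eq:wine}, Lemma~\ref{lem:riemann} with $P=\alpha$, and \eqref{eq:total}, we may take $K=H_\beta(\alpha)+1$.

(iii) Split the integral for $\Phi^\A-\Phi^*$ at $P=1+\beta$. By Lemma~\ref{lem:riemann}, the part below $P$ is at most $NH_\beta(1+2\beta)\le N(\beta+1)$. By Lemmas~\ref{lem:work} and~\ref{lem:count} and \eqref{eq:GH}, the part above $P$ is at most $N(2+c_N\ln(\alpha/P))$. So we may take $K=\beta+3+c_N\ln(\alpha/P)$.
\end{proof}

\subsection{Competitive ratio lower bound for $\NPS$}

\begin{definition}[Reachable state]
A pair $(x,m)$ is reachable if there are a time $T$ and an instance released before $T$ with the following properties. Some feasible schedule finishes all jobs by $T$. At time $T$, $\NPS$ holds exactly $N$ jobs of remaining workload $x$ (none if $x=0$) and $m$ further jobs. The further jobs have remaining workloads that are at least $1$ and greater than $x$. All remaining work is preemptive.
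\end{definition}

By Lemma~\ref{lem:stream} with $h=0$, a reachable pair gives
\begin{equation}\label{eq:reach}
\CR_{\NPS}\ge1+\min\{x,1\}+m/N .
\end{equation}
The first construction builds up a backlog, and the second splits it into many jobs.

\begin{lemma}\label{lem:build}
If $\alpha>1$, then $(x,0)$ is reachable for every $0\le x<\sigma\alpha$.
\end{lemma}
\begin{proof}
The empty instance gives $(0,0)$. Suppose that the state at time $0$ is $(x,0)$, and let $0<\varepsilon\le\min\{\alpha-1,\sigma\alpha-x\}$. Release $2N-1$ preemptive jobs of size $\alpha$ at time $0$, and $N+1$ preemptive jobs of size $\alpha-\varepsilon$ at time $x+\alpha+\varepsilon$.

By Fact~\ref{fact:mcn}, an offline schedule finishes the first group at time $\alpha+\sigma\alpha\ge x+\alpha+\varepsilon$. It finishes the second group at $T=3\alpha-\varepsilon-\varepsilon/N$.

$\NPS$ finishes the old jobs at time $x$ and $N$ new jobs at time $x+\alpha$. It then runs the other $N-1$ jobs. At time $x+\alpha+\varepsilon$ it holds $2N$ jobs of remaining workload $\alpha-\varepsilon$. It runs them in two batches, which end at $x+2\alpha\le T$ and at $x+3\alpha-\varepsilon$. So the state at $T$ is $(x+\varepsilon/N,0)$. Every target below $\sigma\alpha$ is reached in finitely many sufficiently small steps.
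\end{proof}

\begin{lemma}\label{lem:split}
Let $(x,m)$ be reachable and let $1\le a\le x<\alpha$, where $a=x$ or $x-a<\beta$. Put $k=\lfloor N(x-a)/a\rfloor+1$. Then $(x-ka/N,\,m+k)$ is reachable, and $x-ka/N\in[\sigma a,a)$.
\end{lemma}
\begin{proof}
If $a<x$, first release $N$ jobs, each consisting of a non-preemptive task of length $x-a+\varepsilon$ followed by a preemptive task of length $a$. Choose $\varepsilon>0$ so small that these jobs are admissible and smaller than the $m$ further jobs. After $x+\varepsilon$ time units an offline schedule has finished them. By then $\NPS$ has finished its $N$ old jobs, and each machine is committed to a new job for another $x-a$ time units. Call this moment time $0$. If $a=x$, skip this step.

At time $0$ release $N+k$ preemptive jobs of size $a$. An offline schedule finishes them at $T=a+ka/N$. At time $x-a$, $\NPS$ holds $2N+k$ jobs of remaining workload $a$. It finishes $N$ of them at time $x$, and then runs another $N$ for time $T-x\in(0,a/N]$. These are left with $x-ka/N$ each, and the last $k$ join the further jobs.
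\end{proof}

Taking $a=x$ turns $(x,m)$ into $(\sigma x,m+1)$ whenever $1\le x<\alpha$. We call this a \emph{plain step}.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:exact}]
(i) Let $1\le z<\alpha$. Start from $(\sigma z,0)$ and take plain steps until the state is $(z\sigma^k,k-1)$ with $z\sigma^k<1$. By \eqref{eq:reach}, the ratio is at least $1+z\sigma^k+(k-1)/N\ge\sigma+G_N(z)$. Let $z\uparrow\alpha$. By \eqref{eq:GH}, this also proves (ii) and (iii) for $\beta=0$. Assume from now on that $\beta>0$.

(ii) Fix $1=a_0<\dots<a_L<\alpha$ with gaps less than $\beta$. Let $N$ be so large that $a_L<\sigma\alpha$ and $a_i\le\sigma a_{i+1}$ for all $i$. Start from $(a_L,0)$ and apply Lemma~\ref{lem:split} with $a=a_{L-1},\dots,a_0$ in turn. Before the step with $a=a_i$ we have $x\in[\sigma a_{i+1},a_{i+1}]$, and at the end $x\ge\sigma$. By \eqref{eq:reach},
\[
\CR_{\NPS}\ge1+\sigma+\sum_i\frac{\sigma a_{i+1}-a_i}{a_i}.
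\]
Let $N\to\infty$, and then let the points $a_i$ approach the partition that defines $H_\beta(\alpha)$.

(iii) Let $m=\lfloor\log_{1/\sigma}(\alpha/(1+\beta))\rfloor-1\ge0$ and $1\le z<1+\beta$. Since $z\sigma^{-m}<\sigma\alpha$, we reach $(z,m)$ by $m$ plain steps from $(z\sigma^{-m},0)$. Lemma~\ref{lem:split} with $a=1$ and \eqref{eq:reach} give the ratio $1+z+m/N$. Let $z\uparrow1+\beta$ and use $m/N\ge c_N\ln\frac{\alpha}{1+\beta}-2/N$.
\end{proof}

For $N=2$, $\alpha=2$ and $\beta=0$, the ratio is exactly $2$, which exceeds the bound $1+\ln2$ stated in \cite[Theorem 1]{Li}. By part (ii), that bound also fails for all $\beta<1<\alpha$ once $N$ is large. Its derivation keeps only the levels $y\in[1,\alpha]$ of the WINE integral. By part (ii) and \eqref{eq:GH}, the bound $\ln\alpha+\beta+2$ is correct.

\section{A Lower Bound for Every Online Algorithm}\label{sec:lower}

\begin{theorem}\label{thm:lower}
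Let $N\ge2$, $\alpha\ge3$ and $0\le\beta\le\alpha$. Every randomized online algorithm $\A$ satisfies
\[
\CR_\A\ge c_N\ln\frac{\alpha}{\beta+\ln\alpha}+\frac{N-1}{2N}\,\beta-10 .
\]
\end{theorem}

Put $R=\CR_\A$ and $B=\beta+\ln\alpha\ge1$. The claimed bound is less than $B$, so we assume $R\le B$ throughout this section. The instance consists of preemptive phases followed by non-preemptive rounds.

\subsection{Accumulating long jobs}\label{sec:phases}

\begin{lemma}\label{lem:phases}
There are a time $T_0$ and an instance of preemptive jobs released before $T_0$ such that some schedule finishes all jobs by $T_0$, while
\[
\E[\Phi^\A_B(T_0)]\ge N\big(c_N\ln(\alpha/B)-10\big).
\]
\end{lemma}
\begin{proof}
If $\alpha<2000B$, the right side is negative and the empty instance suffices. Assume $\alpha\ge2000B$.

\paragraph{The instance}
Let $z_1=\alpha/2$. As long as $z_i\ge1000B$, define
\[
\varepsilon_i=(B/z_i)^{1/3},\quad k_i=\lceil\varepsilon_iN\rceil,\quad q_i=(1+\varepsilon_i)z_i,\quad \theta_i=(1+\varepsilon_i)\frac{k_i}{N},\quad z_{i+1}=(1-\theta_i)z_i .
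\]
Then $\varepsilon_i\le1/10$ and $q_i\in[1,\alpha]$. Also $k_i/N\le\max\{1/N,2\varepsilon_i\}\le1/2$, so $1/N\le\theta_i\le0.55$. The recursion therefore stops after some number $L$ of steps, with $450B\le z_{L+1}<1000B$.

Phase $i$ starts with the release of $k_i$ \emph{long} jobs of size $q_i$. Its first $\ell_i=\lceil q_i\rceil$ time units form its \emph{stream}, and $N$ unit jobs are released at the beginning of each of these units. The phase ends with a \emph{pause} of length $z_i-z_{i+1}=k_iq_i/N$, in which nothing is released. The phases follow one another, and $T_0$ is the end of phase $L$.

\paragraph{The offline schedule}
Cut each long job of phase $i$ into $\ell_i$ equal slices, each of length at most $1$. Divide the phase into $\ell_i$ equal windows, each of length $1+k_iq_i/(N\ell_i)$. The $s$-th batch of unit jobs is released by the start of the $s$-th window. By Fact~\ref{fact:mcn}, that window can hold this batch and one slice of each long job. So all jobs of a phase can be finished within the phase.

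\paragraph{Little service reaches long jobs during streams}
Let $U_i$ be the total service that $\A$ gives to long jobs, of any phase, during stream $i$. The unit jobs of the stream have total size $N\ell_i$, so $\Phi^\A\ge U_i$ when the stream ends. An offline schedule can clear the earlier phases and then run only the unit jobs, leaving $k_i\le N$ jobs alive. Apply Lemma~\ref{lem:stream} to the instance cut off at the end of the stream. It gives $\E[U_i]\le2NR\le2NB$.

Call a long job of phase $i$ \emph{lost} if it receives more than $\varepsilon_iz_i$ service during streams. The pauses after its release have total length $z_i-z_{L+1}$. So a job that is not lost has remaining workload at least $z_{L+1}\ge B$ at time $T_0$.

The margins $\varepsilon_iz_i=B^{1/3}z_i^{2/3}$ decrease with $i$. Hence every long job served in stream $i$ has margin at least $\varepsilon_iz_i$, and at most $\sum_iU_i/(\varepsilon_iz_i)$ jobs are lost. Since $2NB/(\varepsilon_iz_i)=2N\varepsilon_i^2\le2\varepsilon_ik_i$, we obtain
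\begin{equation}\label{eq:survive}
\E[\Phi^\A_B(T_0)]\ge\sum_{i=1}^L(1-2\varepsilon_i)k_i .
\end{equation}

\paragraph{Evaluating the sum}
Let $\lambda_i=\ln(z_i/z_{i+1})$ and
\[
\psi(\theta)=\frac{\theta}{-\ln(1-\theta)}=\int_0^1(1-\theta)^s\dd s .
\]
Then $\psi(1/N)=c_N$, and $|\psi'(\theta)|\le\frac1{2(1-\theta)}\le\frac32$ for $\theta\le0.55$. As $\theta_i\le(1+\varepsilon_i)(1/N+\varepsilon_i)\le1/N+2\varepsilon_i$, we get $\psi(\theta_i)\ge c_N-3\varepsilon_i$. Therefore
\[
(1-2\varepsilon_i)k_i=\frac{1-2\varepsilon_i}{1+\varepsilon_i}\,N\lambda_i\psi(\theta_i)\ge N\lambda_i(c_N-6\varepsilon_i).
\]
Finally,
\[
\sum_i\lambda_i\ge\ln\frac{\alpha}{2000B}>\ln\frac\alpha B-7.61,\qquad
6\sum_i\varepsilon_i\lambda_i\le6\int_{450B}^\infty\Big(\frac Bz\Big)^{1/3}\frac{\mathrm{d}z}{z}=\frac{18}{450^{1/3}}<2.36 .
\]
Substituting into \eqref{eq:survive} proves the lemma.
\end{proof}

\subsection{Forcing committed workload}\label{sec:rounds}

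Assume $\beta\ge2$. In this subsection, time and work are measured in units of $\beta$. Fix an integer $M\ge2$, and put $\delta=1/(NM)\le1/4$ and $K=N^2M+1$. A \emph{full} job is a single non-preemptive task of length $1$, and a \emph{trimmed} job is one of length $1-\delta$. Both are admissible.

A \emph{round} that starts at time $0$ is defined as follows.
\begin{itemize}
\item At time $0$, release $N^2M$ trimmed jobs and $NK-N^2M+N$ full jobs. Their total size is $NK$.
\item At time $K-1$, release $m$ more full jobs, where $m$ is uniform on $\{0,\dots,N-1\}$ and independent of everything before.
\item The round ends at $T=K+m/N$.
\end{itemize}
The work released in a round is exactly $N$ times its length.

\begin{lemma}\label{lem:pack}
For every $m$, the jobs of a round can be finished offline within the round.
\end{lemma}
\begin{proof}
Give $v_i=(N-m)M$ trimmed jobs to each machine $i<N$, and $v_N=(N+(N-1)m)M$ to machine $N$. These numbers sum to $N^2M$, and $v_i\delta\equiv-m/N\pmod1$ for every $i$. Hence $T-v_i(1-\delta)$ is an integer, and it is at least $K-v_i\ge1$. Give machine $i$ this many full jobs. Comparing total work shows that all full jobs are used. Put the $m$ late jobs last on $m$ different machines, where they start at $T-1\ge K-1$.
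\end{proof}

Now consider $\A$, which may enter the round holding preemptive jobs and jobs of earlier rounds. Let $o_i$ be the committed workload on machine $i$ at the end of the round. Let $I_i$ be the time in the round during which machine $i$ runs neither a full nor a trimmed job.

\begin{lemma}\label{lem:offset}
For every machine $i$, $\E[o_i]+(N-1)\E[I_i]\ge\sigma/2-3\delta$.
\end{lemma}
\begin{proof}
Let $e\in[K-1,K]$ be the end of the non-preemptive task that machine $i$ runs just before time $K-1$. If there is none, let $e=K-1$. Since $\A$ is online, $e$ is independent of $m$. Let $\phi\in[0,1)$ be the fractional part of $e-T$.

The interval $[e,T+o_i]$ is made up of whole full or trimmed jobs started in $[e,T)$, and of other time of total length $I'\le I_i$. At most three such jobs start, because $T-e<2$ and $1-\delta\ge3/4$. So for some $\kappa\in\{0,1,2,3\}$,
\[
o_i-I'+\kappa\delta\equiv\phi\pmod1 .
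\]
If the left side is at least $\phi$, then $o_i\ge\phi-3\delta$. Otherwise it is at most $\phi-1$, and $I_i\ge1-\phi$. In both cases
\[
o_i+(N-1)I_i+3\delta\ge\min\{\phi,(N-1)(1-\phi)\}.
\]
Given $e$, the variable $\phi$ is uniform on $\{\phi_0+k/N:0\le k<N\}$ for some $\phi_0\in[0,1/N)$. The minimum equals its first argument for $k\le N-2$ and its second for $k=N-1$. Its mean is
\[
\frac1N\Big[\sum_{k=0}^{N-2}\Big(\phi_0+\frac kN\Big)+(N-1)\Big(\frac1N-\phi_0\Big)\Big]=\frac{N-1}{2N}.\qedhere
\]
\end{proof}

\subsection{Putting the pieces together}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We return to the original units, except that $o_i$ and $I_i$ stay in units of $\beta$. Since $B\ge1$, we have $\Phi\ge\Phi_B$. Lemmas~\ref{lem:stream} and~\ref{lem:phases} give $R\ge1+c_N\ln(\alpha/B)-10$, which proves the theorem for $\beta<2$.

Let $\beta\ge2$, and append $J$ consecutive rounds at time $T_0$. By Lemma~\ref{lem:pack}, for every outcome of the rounds an offline schedule is empty at the end of each round. So at the end of any fixed round we may apply Lemma~\ref{lem:stream} with $h=0$ to each outcome, and then average.

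The rounds release work at average rate exactly $N$. Hence the sum of $\beta I_i$ over all machines and rounds equals the unfinished work of full and trimmed jobs after round $J$. This work is at most $\beta\Phi^\A$, whose expectation is at most $\beta NR$. So there is a round with $\E[\sum_iI_i]\le NR/J$. Let $T$ be its end. By Lemma~\ref{lem:offset},
\[
\E\Big[\sum_jb_j(T)\Big]\ge N\beta\Big(\frac\sigma2-3\delta-\frac{NR}{J}\Big).
\]
Full and trimmed jobs have size at most $B$, so their releases raise $\Phi_B$ by $N(T-T_0)/B$ in total. Processing lowers $\Phi_B$ at rate at most $N/B$. Thus $\Phi^\A(T)\ge\Phi^\A_B(T)\ge\Phi^\A_B(T_0)$. The second inequality of Lemma~\ref{lem:stream} and Lemma~\ref{lem:phases} now give
\[
R\ge c_N\ln\frac\alpha B-10+\beta\Big(\frac\sigma2-3\delta-\frac{NR}{J}\Big).
\]
Let $J\to\infty$ and $M\to\infty$.
\end{proof}

\section{Beyond $\NPS$: Matching the Dependence on $\alpha$}\label{sec:alg}

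For bounded $\beta$, the phases above stop at jobs of size about $\ln\alpha$, whereas the examples for $\NPS$ continue down to size $1$. We now show that an algorithm can indeed avoid the loss on these last scales. It schedules the small jobs so as to waste little capacity, and charges the resulting delays to the waiting time of the optimum.

\subsection{The $\GS$ algorithm}

Put $\Lambda=1+\beta$ and $P=1+\frac14\ln\alpha\le\alpha$. A job is \emph{small} if $p_j\le P$, and \emph{large} otherwise.

The algorithm cuts each job into \emph{blocks}, which it runs without interruption. The last block is the shortest suffix of length at least $1$ that does not split a non-preemptive task. Every other block is a non-preemptive task or a preemptive piece of length at most $1$. So blocks have length at most $\Lambda$, and every waiting job has $x_j\ge1$. For this algorithm, events and committed workload refer to blocks.

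Let $h(t)$ be the $N$-th largest remaining workload among the alive small jobs, or $0$ if there are fewer than $N$. The function $h$ is right-continuous, falls at rate at most $1$, and jumps only upward. A small job is \emph{tall} if $x_j(t)>h(t)$. At most $N-1$ jobs are tall at a time. A \emph{spell} of a job is a maximal time interval in which it is tall.

\begin{definition}[Guarded SRPT, $\GS$]
A job that is tall when it finishes a block starts its next block on the same machine. The other free machines start blocks of the jobs not in process, in the following order:
\begin{enumerate}
\item tall jobs, earliest start of the current spell first;
\item other small jobs, smallest remaining workload first;
\item large jobs, smallest remaining workload first.
\end{enumerate}
\end{definition}

\subsection{Performance analysis of $\GS$}

\begin{lemma}\label{lem:spell}
A job waits for at most $\Lambda$ time units during a spell.
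\end{lemma}
\begin{proof}
Once a job runs during a spell, it stays on its machine until the spell ends. So if the claim fails, there is a job $j$ that is tall and waits throughout an interval $[s,s+\Lambda]$. No machine is idle then, so every machine starts a block in this interval.

Consider the first such block on some machine, started at time $\tau$ by a job $i$. Since $j$ waits, $i$ is tall at $\tau$. We claim that $i$ is tall throughout $[s,\tau]$. If $i$ was chosen ahead of $j$, then its spell began no later than that of $j$. Otherwise $i$ kept its machine and has been running since before $s$, and $x_i-h$ does not increase while $i$ runs. This proves the claim.

A tall job does not change machines, so different machines give different jobs $i$. Hence $N$ jobs are tall at time $s$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:small}
At every time, the remaining work of small jobs under $\GS$ exceeds that under the optimum by at most $2N\Lambda$.
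\end{lemma}
\begin{proof}
First let fewer than $N$ small jobs be alive at time $t$. Then $h(t)=0$ and each of them is tall. Let $s$ be the start of the current spell of such a job $j$. By Lemma~\ref{lem:spell},
\[
x_j(t)\le x_j(s)-(t-s)+\Lambda .
\]
If $s=r_j$, then $x_j(s)-(t-s)\le x_j^*(t)$. Otherwise $x_j(s)=h(s)$, and $x_j(s)-(t-s)\le h(t)=0$. In both cases $x_j(t)\le x_j^*(t)+\Lambda$, so the excess is at most $N\Lambda$.

Now consider a maximal interval in which at least $N$ small jobs are alive. In it, no machine is idle and no block of a large job starts. Blocks of large jobs already in progress use at most $N\Lambda$ capacity. Releases affect both schedules equally, so the excess grows by at most $N\Lambda$.
\end{proof}

\begin{theorem}\label{thm:alg}
Let $N\ge2$, $\alpha\ge3$ and $0\le\beta\le\alpha$. The deterministic algorithm $\GS$, which knows the range $[1,\alpha]$, satisfies
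\[
\CR_{\GS}\le c_N\ln\frac{\alpha}{\ln\alpha}+3\beta+10 .
\]
\end{theorem}
\begin{proof}
Let $w_j$ be the total waiting time of job $j$ in the optimum, so that $F^*=\sum_j(p_j+w_j)$. Let $n^*(t)$ be the number of jobs alive in the optimum. Let $Q(t)$ be the sum of $\min\{w_j,P\}$ over the small ones among them. Then
\begin{equation}\label{eq:Q}
\int Q(t)\dd t=\sum_{j\text{ small}}\min\{w_j,P\}(w_j+p_j)\le2P\sum_jw_j .
\end{equation}
We count the jobs that wait under $\GS$ at a non-event time $t$.

\paragraph{Small jobs}
At most $n^*(t)$ small jobs are alive in the optimum. For such a job, $x_j^*(t)\le r_j+p_j+w_j-t$ and $x_j(t)\ge p_j-(t-r_j)$. Hence $x_j^*(t)-x_j(t)\le\min\{w_j,P\}$. By Lemma~\ref{lem:small}, the small jobs that the optimum has finished have at most $2N\Lambda+Q(t)$ remaining work under $\GS$. Each waiting job has $x_j\ge1$. So at most $n^*(t)+2N\Lambda+Q(t)$ small jobs wait.

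\paragraph{Large jobs}
At most $N$ alive large jobs have $u_j<P$. Indeed, their number grows only when a large job with $x_j\ge P$ starts a block, and just after such an instant all of them are running.

Every other large job contributes $1$ to $\Phi_P$. Since small jobs have size at most $P$, the algorithm favors every level $y\ge P$. Apply Lemma~\ref{lem:work} with $\Lambda$ in place of $\beta$, then Lemma~\ref{lem:count} and \eqref{eq:GH}. This gives
\[
\Phi^{\GS}_P(t)\le n^*(t)+N\big(\Lambda+1+c_N\ln(\alpha/P)\big).
\]

\paragraph{Summing up}
Altogether, at most $2n^*(t)+Q(t)+N(3\Lambda+2+c_N\ln(\alpha/P))$ jobs wait. Jobs wait only when all machines are busy, and these times have total length at most $\sum_jp_j/N$. Adding the processing times and using \eqref{eq:Q},
\[
F^{\GS}\le2F^*+2P\sum_jw_j+\big(3\Lambda+3+c_N\ln(\alpha/P)\big)\sum_jp_j .
\]
Since $\ln P\le\frac14\ln\alpha$ and $c_N\ge\frac23$, we have $2P=2+\frac12\ln\alpha\le2+c_N\ln(\alpha/P)$. So the coefficient of $\sum_jw_j$ is at most that of $\sum_jp_j$, and the ratio is at most $3\beta+8+c_N\ln(\alpha/P)$. Finally, $P\ge\frac14\ln\alpha$ and $\ln4<2$.
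\end{proof}

\subsection{Discussions}

\begin{corollary}\label{cor}
Let $N\ge2$, $\alpha\ge3$ and $0\le\beta\le\alpha$. Let $\CR^{\mathrm{opt}}$ be the infimum of $\CR_\A$ over deterministic online algorithms, or over randomized ones, that may know $N,\alpha,\beta$. In both cases,
\[
\frac\beta8-12\ \le\ \CR^{\mathrm{opt}}-c_N\ln\frac{\alpha}{\ln\alpha}\ \le\ 3\beta+10 .
\]
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:alg}, using $\beta+\ln\alpha\le(1+\beta)\ln\alpha$, $\frac{N-1}{2N}\ge\frac14$ and $\ln(1+\beta)\le\beta/8+2$.
\end{proof}

In the preemptive problem, randomization therefore improves the optimal ratio by at most an additive constant. By Theorem~\ref{thm:exact}(iii), $\NPS$ is optimal up to a factor $1+o(1)$ when $\alpha\to\infty$ and $\beta=o(\ln\alpha)$. For bounded $\beta$, its additive distance from the optimal ratio is $c_N\ln\ln\alpha\pm O(1)$.

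\section{Conclusion}\label{sec:con}

For jobs whose tasks run in sequence on $N\ge2$ machines, we found how the optimal competitive ratio depends on the range of job sizes. When the range is known and $\beta$ is bounded, the ratio is $c_N(\ln\alpha-\ln\ln\alpha)$ up to an additive constant. $\NPS$ attains the first term and misses the second. Non-preemptive tasks add a cost of order $\beta$ for every algorithm and every $N\ge2$. When this cost dominates, the bounds proved here place its coefficient between $\frac{N-1}{2N}$ and $1$, and do not determine it.

\end{document}
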